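# Signaling with Commitment across Many Cases

Claude

*Autonomous unpublished manuscript*

**Abstract.** Boleslavsky and Shadmehr show that a sender who commits to his strategy in a signaling game attains exactly the payoffs in the join of his interim payoff graphs. We extend this characterization to a sender who handles $n$ independent, identically distributed cases, with finitely many states and finitely many publicly observed actions. For every $n$, his attainable payoffs lie in the *entropic join*, the part of the convex hull cut out by one entropy inequality, and they fill it up to an error $O(n^{-1/2})$. In generic games with finitely many receiver responses, at almost every prior, his optimal payoff falls short of its limit by $(\lambda/2+o(1))\log n/n$, where $\lambda$ is the shadow price of the inequality. In these games, the limit exceeds the join envelope whenever costless messages would benefit the sender.

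## 1 Introduction

Institutions that can commit to a procedure usually apply it many times. An organization resolves a docket of grievances, a school grades a cohort, and an analyst rates a portfolio. Each decision has consequences of its own, and each is seen by an audience that draws inferences from it. We ask what such a sender can achieve when his decisions are his only means of communication.

Boleslavsky and Shadmehr (2023), henceforth BS, answer this question for a single decision. Each sender action has a payoff graph over the receiver's beliefs. Because an action induces only one belief, the attainable payoffs form the *join* of these graphs: the convex combinations that use at most one point from each. If the sender can also commit to costless messages ("extended commitment"), he attains their entire convex hull.

With several cases, the meaning of an action in one case can depend on the actions taken in the others. The theorem of BS still applies to the combined game, but it yields a join of exponentially many graphs in a space of exponentially large dimension. We instead characterize the attainable payoffs using the graphs of the original game. The sender may combine several points from the same graph, provided that the information he reveals does not exceed the entropy of his actions. We call the resulting set the *entropic join*. It contains the attainable payoffs for every $n$, and they converge to it (Proposition 1).

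We then determine the speed of convergence (Proposition 2). The shortfall in the optimal payoff is $O(n^{-1/2})$ at every full-support prior, and this order can occur. At almost every prior, it is $O(\log n/n)$. If the receiver has finitely many responses and a generic regularity condition holds, we obtain the exact coefficient of $\log n/n$ at almost every prior.

Under the same regularity condition, the join envelope remains the sender's value for all $n$ only where it already equals the concave envelope (Proposition 3). The entropic join is also the limit when receivers respond one at a time, provided that the sender knows the cases in advance (Proposition 4).

Our analysis builds on several literatures. BS extend the belief-based approach of Kamenica and Gentzkow (2011), and Koessler, Laclau and Tomala (2025) develop its counterpart for signaling without commitment. Jackson and Sonnenschein (2007) show that linking decisions relaxes incentive constraints. Le Treust and Tomala (2019) link persuasion problems and characterize the limiting value by concavification under an information constraint. They allow noise, which we do not. However, their signals are payoff-irrelevant, their capacity is exogenous, and their main theorem gives no rate.

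Our entropy inequality comes from the study of coordination. Following the common-interest model of Gossner, Hernández and Neyman (2006), Cuff and Zhao (2011, Theorem 4.1) show that it characterizes what can be implemented when the receiver obeys a prescribed rule. We borrow their necessity argument, and we adapt the block scheme of these two papers for Proposition 4. We also use soft covering (Wyner 1975; Cuff 2013) and the idea of rejection sampling from a codebook (Harsha et al. 2010). The coefficient $1/2$ parallels the redundancy of lossy source coding (Zhang, Yang and Wei 1997), where interests are aligned and code symbols have no payoff consequences. Our contribution is attainability with self-interested Bayesian receivers and payoff-relevant actions, together with the sharp rates in that setting.

### 1.1 An Example

Consider the adjudication example of BS. A grievance is invalid with probability $1/8$. Addressing it pays the organization $0$. Dismissing it pays $1$ if stakeholders believe it is invalid with probability at least $1/2$. Otherwise they retaliate, and dismissal pays $1/4$.

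With one grievance, a dismissal that avoids retaliation can occur with probability at most $1/4$, so the organization's value is $1/4$. With costless messages, it dismisses every grievance, splits the prior into beliefs $0$ and $1/2$, and earns $7/16=0.4375$.

Now suppose there are two grievances and no messages. When exactly one is invalid, the organization dismisses that one and addresses the other. When both are valid, it uses each of the two split decisions with probability $1/7$. In all remaining events, it dismisses both. A split decision occurs with probability $7/16$, and the dismissed grievance is then invalid with probability $1/2$. The payoff per grievance rises to
$$\tfrac7{16}\cdot\tfrac12+\tfrac9{16}\cdot\tfrac14=\tfrac{23}{64}\approx0.359 .$$

With a long docket, the organization does better still. Splitting the prior into $0$ and $1/2$ reveals about $0.2035$ nats per grievance. Addressing $5.2\%$ of grievances, all at belief $0$, gives its decisions an entropy of about $0.2044$ nats. By Proposition 1, it can approach the resulting payoff of $0.4245$. It cannot approach $0.4375$, which requires revealing information while never varying the action. Thus, the choice of *which* grievances to address recovers most, but not all, of the value of the prohibited messages.

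## 2 Theory

**Preliminaries.** We retain the assumptions of BS. The state space $\Omega$ and the sender's action set $S$ are finite, with $d=|\Omega|\ge2$ and $|S|\ge2$. The prior $\mu_0$ has full support. The receiver's response set $A$ is a compact metric space. The sender's payoff $v(s,a,\omega)$ and the receiver's payoff $u(s,a,\omega)$ are continuous in $a$, and ties are broken in the sender's favor.

Let $\widehat v(\mu,s)$ be the sender's expected payoff when action $s$ induces belief $\mu$. It is upper semicontinuous in $\mu$, and we normalize it to lie in $[0,1]$. We write $H$ for entropy, $D$ for relative entropy, and $I$ for mutual information, all in natural logarithms.

**Sender's Problem.** There are $n$ cases, whose states $x=(\omega_1,\dots,\omega_n)$ are drawn independently from $\mu_0$. The sender commits to a strategy $\pi:\Omega^n\to\Delta(S^n)$. Receiver $i$ observes the action profile $\sigma=(s_1,\dots,s_n)$, forms a belief $\mu_i$ about $\omega_i$, and responds optimally. The sender's payoff is
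$$\frac1n\sum_{i=1}^nE[\widehat v(\mu_i,s_i)].$$
Let $\mathcal J_n(\mu_0)$ be the set of attainable payoffs and $V_n(\mu_0)$ its supremum.

**Plans.** A *plan* $\tau$ is a finitely supported distribution over pairs $(\mu,s)$. It has a mean belief $\mu_\tau$, an action distribution $q_\tau$, and a payoff $U(\tau)=E_\tau[\widehat v]$. Its *slack* is the entropy of its actions less the information that it reveals:
$$r(\tau)\equiv H(q_\tau)-E_\tau[D(\mu\|\mu_\tau)]=H(q_\tau)+E_\tau[H(\mu)]-H(\mu_\tau).$$

Proposition 2 of BS states that $\mathcal J_1(\mu_0)$ consists of the payoffs of plans with mean $\mu_0$ that pair each action with at most one belief. The largest is the join envelope $V^{jo}(\mu_0)$. Maximizing over all plans with mean $\mu_0$ gives the concave envelope $V^{co}(\mu_0)$.

**Definition 1** (Entropic Join). *The entropic join is the set $\{(\mu_\tau,U(\tau))\mid r(\tau)\ge0\}$. Its section at $\mu$ is $\mathcal J^{en}(\mu)$, and the entropic envelope is $V^{en}(\mu)\equiv\max\mathcal J^{en}(\mu)$. A plan with nonnegative slack that attains this maximum is optimal.*

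A plan with one belief per action has slack $H(s\mid\omega)\ge0$. The entropic join therefore lies between the join and the convex hull.

**Proposition 1** (Signaling with Many Cases). *There is a constant $C$, depending only on $\mu_0$ and $|S|$, such that for every $n$,*

*(i) $\mathcal J_1(\mu_0)\subseteq\mathcal J_n(\mu_0)\subseteq\mathcal J^{en}(\mu_0)$.*

*(ii) every payoff in $\mathcal J^{en}(\mu_0)$ is within $C/\sqrt n$ of a payoff in $\mathcal J_n(\mu_0)$.*

*In particular, $V_n(\mu_0)\to V^{en}(\mu_0)$.*

Intuitively, about $e^{nH(q_\tau)}$ action profiles have the plan's action frequencies, and each can stand for a different list of beliefs. Nonnegative slack means that there are enough lists to cover the likely state profiles. The difficulty is that $\widehat v$ may be discontinuous, so approximately correct beliefs need not give approximately correct payoffs. Our construction induces its target beliefs exactly, outside of $O(\log n)$ cases and an event of probability $O(1/n)$.

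### 2.1 The Cost of a Finite Docket

For $\rho\le\log|S|$, define
$$W(\mu,\rho)\equiv\max\{U(\tau)\mid \mu_\tau=\mu,\ r(\tau)\ge\rho\},\qquad \lambda(\mu)\equiv\lim_{\rho\downarrow0}\frac{W(\mu,0)-W(\mu,\rho)}{\rho}.$$
Thus, $\lambda(\mu)$ is the payoff that the sender gives up for a marginal unit of slack.

**Definition 2** (Regularity). *The game is regular if, for each $(\mu,s)$, there are a nonempty relatively open set $O\subseteq\Delta(\Omega)$ and a constant $C$ such that*
$$\widehat v((1-t)\mu+t\nu,s)\ge\widehat v(\mu,s)-Ct\qquad\text{for all }\nu\in O,\ t\in[0,1].$$

**Remark 1.** Games with Lipschitz interim payoffs are regular. A game with finite $A$ is regular if, after each $s$, every response that is optimal at some belief is uniquely optimal at some belief: take $O$ to be the set where the response chosen at $(\mu,s)$ is uniquely optimal. This holds for Lebesgue-almost every $u$. Indeed, it fails only if $\max_\mu\min_{a'\ne a}E_\mu[u(s,a,\omega)-u(s,a',\omega)]=0$ for some $(s,a)$, and this quantity moves one for one when a constant is added to $u(s,a,\cdot)$.

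**Proposition 2** (Speed of Convergence).

*(i) In every game, $V^{en}(\mu_0)-V_n(\mu_0)=O(\log n/n)$ for almost every $\mu_0$. There are a game and a prior for which the difference has order exactly $n^{-1/2}$.*

*(ii) If the game is regular, then for every $\mu_0$,*
$$V_n(\mu_0)\le V^{en}(\mu_0)-\frac{\lambda(\mu_0)}2\,\frac{\log n}{n}+O\Big(\frac1n\Big).$$

*(iii) If the game is regular and $A$ is finite, then for almost every $\mu_0$,*
$$V_n(\mu_0)=V^{en}(\mu_0)-\Big(\frac{\lambda(\mu_0)}2+o(1)\Big)\frac{\log n}{n}.$$

To see the source of the coefficient, note that the sender wastes no entropy only if his actions are a deterministic function of the states and the states are independent given his actions. With informative interior beliefs, these requirements conflict. The best compromise confines a log-likelihood ratio, whose natural spread is of order $\sqrt n$, to a bounded interval. This uses $\frac12\log n$ nats, each of which costs $\lambda$.

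### 2.2 Is Linking Cases Beneficial?

By definition, $V^{en}(\mu_0)=V^{co}(\mu_0)$ if and only if some plan that is best under extended commitment has nonnegative slack. The next result compares $V^{en}$ with the join envelope.

**Proposition 3** (Many Cases vs. One Case). *Suppose the game is regular.*

*(i) If $V^{en}(\mu_0)<V^{co}(\mu_0)$, then $\lambda(\mu_0)>0$. Moreover, every optimal plan uses all actions, induces only full-support beliefs, and pairs some action with two different beliefs.*

*(ii) $V^{en}(\mu_0)>V^{jo}(\mu_0)$ if and only if $V^{co}(\mu_0)>V^{jo}(\mu_0)$.*

The first use of an action has infinite marginal entropy. Therefore, a sender who is short of entropy uses every action, including one that is worse than another at all beliefs.

### 2.3 Sequential Decisions

**Proposition 4** (Timing). *Suppose receiver $i$ responds after observing only $(s_1,\dots,s_i)$.*

*(i) If the sender learns $\omega_i$ only after choosing $s_1,\dots,s_{i-1}$, his value is $V^{jo}(\mu_0)$ for every $n$.*

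*(ii) If he learns all states before acting, his attainable payoffs lie in $\mathcal J^{en}(\mu_0)$, and every point of this set is a limit of attainable payoffs as $n\to\infty$.*

A sender with foresight uses early actions to announce what later actions will mean.

## 3 Application: Rating Design

In the rating model of BS, $\mu$ is the probability that an asset is good. A low rating pays the analyst $F(\mu)$, and a high rating pays $F(\mu)+b-c(1-\mu)$, where $c>0$ is the cost of rating a bad asset highly. With convex $F$, $c<b$, and a low prior, BS find that the best one-asset policy can be *inverted*: bad assets receive the high rating, and good assets the low one.

**Corollary 1** (Inverted Ratings). *$V^{en}(\mu_0)$ exceeds the payoff of the inverted policy by at least $c\mu_0(1-\mu_0)$. Hence, inverting each rating is strictly suboptimal when the analyst rates sufficiently many independent assets.*

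To prove this, consider the plan that reveals quality and assigns the high rating with probability $1-\mu_0$, independently of quality. Its slack is zero. It has the same distribution of beliefs and the same share of high ratings as the inverted policy. However, its expected cost is $c(1-\mu_0)^2$ instead of $c(1-\mu_0)$.

## 4 Conclusion

When a committed sender handles many independent cases, the restriction to one belief per action gives way to an entropy constraint. The resulting set lies between the join and the convex hull, and it describes the attainable payoffs up to a vanishing error. We have established the exact coefficient of that error only for regular games with finitely many responses, at almost every prior. Whether it extends to all regular games is left open, as are correlated states and imperfectly observed actions.

## References

Boleslavsky, R., and M. Shadmehr (2023). "Signaling with Commitment." arXiv:2305.00777. Numbering follows the February 2025 version.

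Cover, T., and J. Thomas (2006). *Elements of Information Theory*, 2nd ed. Wiley.

Cuff, P. (2013). "Distributed Channel Synthesis." *IEEE Transactions on Information Theory* 59.

Cuff, P., and L. Zhao (2011). "Coordination using Implicit Communication." *IEEE Information Theory Workshop*. arXiv:1108.3652.

Gossner, O., P. Hernández, and A. Neyman (2006). "Optimal Use of Communication Resources." *Econometrica* 74.

Harsha, P., R. Jain, D. McAllester, and J. Radhakrishnan (2010). "The Communication Complexity of Correlation." *IEEE Transactions on Information Theory* 56.

Jackson, M., and H. Sonnenschein (2007). "Overcoming Incentive Constraints by Linking Decisions." *Econometrica* 75.

Kamenica, E., and M. Gentzkow (2011). "Bayesian Persuasion." *American Economic Review* 101.

Koessler, F., M. Laclau, and T. Tomala (2025). "A Belief-Based Approach to Signaling." Working paper.

Le Treust, M., and T. Tomala (2019). "Persuasion with Limited Communication Capacity." *Journal of Economic Theory* 184.

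Wyner, A. (1975). "The Common Information of Two Dependent Random Variables." *IEEE Transactions on Information Theory* 21.

Zhang, Z., E.-H. Yang, and V. Wei (1997). "The Redundancy of Source Coding with a Fidelity Criterion, Part One: Known Statistics." *IEEE Transactions on Information Theory* 43.

## 5 Appendix: Proofs

Throughout, $C$ and $\kappa$ denote positive constants that do not depend on the number of cases and may change between lines. The *composition* of a sequence is its empirical distribution. We use three standard facts.

* **Rounding.** A real matrix with integer row and column sums is the mean of a random integer matrix with the same sums, each entry being rounded up or down. This follows from the integrality of transportation polytopes with integer bounds.
* **Counting.** Over $L$ letters, the number of length-$k$ sequences with a given composition $\nu$ lies between $(k+1)^{-L}e^{kH(\nu)}$ and $e^{kH(\nu)}$ (Cover and Thomas 2006, Chapter 11). Moving a distribution by $O(1/k)$ changes its entropy by $O(\log k/k)$.
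* **Chernoff bounds.** The average of $K$ i.i.d. variables in $[0,Y]$ with mean $1$ exceeds $1+1/k$ with probability at most $\exp(-K/(3Yk^2))$. A binomial variable is at least $t$ with probability at most $2^{-t}$ if $t$ is at least six times its mean.

### 5.1 The Entropic Join

By Carathéodory's theorem, any plan can be replaced by one with at most $d+|S|+1$ atoms and the same mean, action distribution, payoff, and slack. Compactness and upper semicontinuity then show that the maxima over plans in this paper are attained. Let $\tau^0_\nu$ be the plan with constant belief $\nu$ and a uniformly random action. Its slack is $\log|S|$.

**Lemma 1.** *(i) Every plan with mean $\mu$ satisfies $U(\tau)+\lambda(\mu)r(\tau)\le V^{en}(\mu)$.*

*(ii) For almost every $\mu_0$, there is an affine function $g$ with $g(\mu_0)=V^{en}(\mu_0)$ and*
$$V^{en}(\nu)\ge g(\nu)-C|\nu-\mu_0|^2\quad\text{for all }\nu.\tag{1}$$

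*Proof.* Slack is concave on plans with a given mean, so $W(\mu,\cdot)$ is concave. It is also nonincreasing, with values in $[0,1]$. Hence $0\le\lambda(\mu)\le\bar\lambda\equiv1/\log|S|$ and $W(\mu,\rho)\le W(\mu,0)-\lambda(\mu)\rho$ for all $\rho\le\log|S|$. This proves (i).

The function $G_\ell(\mu)\equiv\max_{\mu_\tau=\mu}\{U(\tau)+\ell H(q_\tau)+\ell E_\tau[H]\}$ is concave for each $\ell\ge0$. We have $V^{en}\le G_\ell-\ell H$, and (i) gives equality at $\mu$ when $\ell=\lambda(\mu)$. Therefore
$$V^{en}+\bar\lambda H=\min_{0\le\ell\le\bar\lambda}\{G_\ell+(\bar\lambda-\ell)H\}$$
is concave. By Alexandrov's theorem, a concave function has a second-order Taylor expansion almost everywhere. Since $H$ is smooth in the interior and $V^{en}$ is bounded, (ii) follows. ∎

**Block Laws.** Consider finitely many labels $m$, each carrying a pair $(\mu_m,s_m)$ and an integer count $N_m$. Suppose $\sum_mN_m=k$ and $\sum_mN_m\mu_m=k\nu$ is an integer vector. Round the matrix $(N_m\mu_m(\omega))$ to a random matrix $T$. Then draw a label sequence $c$ and a state profile $x$ uniformly among the pairs with joint counts $T$.

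Call the resulting law $Q$, and write $s(c)$ for the action profile of $c$. Under $Q$, each of $c$, $s(c)$, and $x$ is uniform on the sequences of a fixed composition. By symmetry,
$$Q(\omega_i=\cdot\mid c)=\mu_{c_i}\quad\text{for every }i.\tag{2}$$

For the moment, we let the sender announce a costless *tag* along with his actions.

**Lemma 2.** *There is a $C_0$, depending only on $d$ and $|S|$, with the following property. Let $k\ge2$ and $\rho\ge0$. For each composition $\nu$ of $k$ states, let $\tau_\nu$ be a plan with mean $\nu$ and slack at least $\rho$. Then there are $\lfloor e^{k\rho}\rfloor$ strategies for $k$ cases, with a common set of at most $k^{C_0}$ tags, such that no two use the same pair of tag and action profile. Under each, the expected total payoff conditional on composition $\nu$ is within $C_0$ of $kU(\tau_\nu)$.*

*Proof.* The tag will include $\nu$, so fix $\nu$ and write $\tau=\tau_\nu$. Assume that $\tau$ has at most $d+|S|+1$ atoms $(\mu_m,s_m)$, with weights $\tau_m$. Set $N_m=\lfloor k\tau_m\rfloor$. Give the remaining $O(1)$ positions an extra label, with an arbitrary action and the belief proportional to $\sum_m(k\tau_m-N_m)\mu_m$.

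Let $Q$ be the block law and $I_\tau=E_\tau[D(\mu\|\nu)]$. By counting,
$$Q(x\mid c)/Q(x)\le k^Ce^{kI_\tau},\qquad Q(\sigma)\le k^Ce^{-kH(q_\tau)}.$$
For each $j\le e^{k\rho}$, draw $c^{j0},c^{j1},\dots,c^{jK}$ independently from $Q$, where $K=\lceil k^{C'}e^{kI_\tau}\rceil$ and $C'$ is large. By the first Chernoff bound and a union bound over at most $d^k|S|^k$ pairs $(x,j)$, with probability above $1/2$,
$$\frac1K\sum_{h=1}^KQ(x\mid c^{jh})\le\Big(1+\frac1k\Big)Q(x)\quad\text{for all }x,j.\tag{3}$$
Since $I_\tau+\rho\le H(q_\tau)$, the expected number of draws with a given action profile is at most $k^C$. By the second Chernoff bound, after enlarging $C$, no profile occurs more than $k^C$ times with probability above $1/2$. Fix draws with both properties.

Given $x$, strategy $j$ selects $h\ge1$ with probability
$$\frac{Q(x\mid c^{jh})}{(1+1/k)KQ(x)},$$
and selects $h=0$ otherwise. This is feasible by (3). It plays $s(c^{jh})$ and adds to the tag the rank of this draw among all draws with that action profile. Receivers thus learn $(j,h)$.

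If $h\ge1$, the posterior is exactly $Q(\cdot\mid c^{jh})$. By (2), the total payoff is then $kU(\tau)+O(1)$. The event $h=0$ has probability $1/(k+1)$. ∎

**Lemma 3.** *Let $0\le\rho\le\frac12\log|S|$, and let $\tau$ have mean $\mu_0$ and slack at least $\rho$. For $n\ge C$, there are at least $e^{n\rho-C\log n}$ strategies for $n$ cases, without tags, that use disjoint sets of action profiles and have payoffs within $C/\sqrt n$ of $U(\tau)$. Here $C$ depends only on $\mu_0$ and $|S|$.*

*Proof.* *Step 1. For each $\nu$, we construct a plan $\tau_\nu$ with mean $\nu$, slack at least $\rho$, and $|U(\tau_\nu)-U(\tau)|\le C|\nu-\mu_0|$.* Choose a ball of radius $\delta$ around $\mu_0$, inside the simplex, on which $H$ is $L$-Lipschitz with $4L\delta\le\log|S|$. Outside the ball, take $\tau_\nu=\tau^0_\nu$. At its center, take $\tau$. Otherwise, set
$$\varepsilon=|\nu-\mu_0|/\delta,\qquad \nu'=\mu_0+(\nu-\mu_0)/\varepsilon,\qquad \tau_\nu=(1-\varepsilon)\tau+\varepsilon\tau^0_{\nu'}.$$
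The payoff changes by at most $\varepsilon$, and
$$r(\tau_\nu)\ge(1-\varepsilon)\rho+\varepsilon\log|S|+(1-\varepsilon)H(\mu_0)+\varepsilon H(\nu')-H(\nu)\ge(1-\varepsilon)\rho+\varepsilon\log|S|-2\varepsilon L\delta\ge\rho .$$

*Step 2. We remove the tags.* Reserve $\lceil C_0\log n/\log|S|\rceil$ cases, whose actions spell out the tag. Apply Lemma 2 to the other $k$ cases. Their composition $\widehat\nu$ satisfies $E|\widehat\nu-\mu_0|\le C/\sqrt k$, and the reserved cases affect the average payoff by $O(\log n/n)$. ∎

*Proof of Proposition 1.* Repeating a one-case strategy independently gives the first inclusion. For the second, fix a strategy and let $\tau$ be the law of $(\mu_i,s_i)$ for a uniformly drawn $i$. This plan has mean $\mu_0$ and the same payoff as the strategy. Since the states are independent,
$$nH(q_\tau)\ge\sum_iH(s_i)\ge H(\sigma)\ge I(x;\sigma)\ge\sum_iI(\omega_i;\sigma)=nE_\tau[D(\mu\|\mu_0)].\tag{4}$$
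Hence $r(\tau)\ge0$. Part (ii) is Lemma 3 with $\rho=0$, with $C$ enlarged to cover small $n$. ∎

### 5.2 Optimal Plans

**Lemma 4.** *Suppose the game is regular and $\lambda=\lambda(\mu_0)>0$. Let $\tau$ be optimal at $\mu_0$, and let $q=q_\tau$. Then $r(\tau)=0$ and $q$ has full support. There is a $p\in\mathbb R^\Omega$ with $p\cdot\mu_0=V^{en}(\mu_0)$ such that*
$$\gamma(\mu,s)\equiv p\cdot\mu-\widehat v(\mu,s)+\lambda D(\mu\|\mu_0)+\lambda\log q(s)$$
*is nonnegative, vanishes on the atoms of $\tau$, and is bounded away from zero near the boundary of $\Delta(\Omega)$. Moreover, $\tau$ pairs some action with two different beliefs.*

*Proof.* By Lemma 1(i), $r(\tau)=0$ and $\tau$ maximizes $U+\lambda r$ among plans with mean $\mu_0$. If $q(s)=0$, moving weight $t$ to $(\mu_0,s)$ would raise this objective by $\lambda t\log(1/t)-O(t)$. So $q$ has full support.

Let $\psi(\mu,s)=\widehat v(\mu,s)-\lambda D(\mu\|\mu_0)-\lambda\log q(s)$. Differentiating the objective from $\tau$ toward any plan $\tau'$ with mean $\mu_0$ gives $E_{\tau'}[\psi]\le E_\tau[\psi]=V^{en}(\mu_0)$. Thus, the concave envelope of $\max_s\psi(\cdot,s)$ equals $V^{en}(\mu_0)$ at $\mu_0$. Let $p$ be a supporting hyperplane there. Then $\gamma\ge0$ and $E_\tau[\gamma]=0$.

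Suppose $\gamma(\mu,s)=0$ at a boundary belief. Move a fraction $t$ toward a full-support belief in the set $O$ of Definition 2. The divergence falls by at least $\kappa t\log(1/t)$ for small $t$, while the other terms rise by at most $Ct$. This contradicts $\gamma\ge0$. Because $\gamma$ is lower semicontinuous, it is bounded away from zero near the boundary.

Finally, suppose each action has a single belief. Then $\tau$ comes from a one-case strategy that plays every action in every state. Its slack $H(s\mid\omega)$ is positive, a contradiction. ∎

We record a consequence. For any plan $\tau'$ with mean $\nu$,
$$E_{\tau'}[\gamma]=p\cdot\nu-U(\tau')+\lambda\big[D(\nu\|\mu_0)-r(\tau')-D(q_{\tau'}\|q)\big].$$
If $\tau'$ is optimal at $\nu$, then
$$0\le E_{\tau'}[\gamma]\le p\cdot\nu+\lambda D(\nu\|\mu_0)-V^{en}(\nu).\tag{5}$$
In particular, if (1) holds at $\mu_0$, then $g(\nu)=p\cdot\nu$.

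*Proof of Proposition 3.* If $\lambda(\mu_0)=0$, Lemma 1(i) gives $V^{co}(\mu_0)=V^{en}(\mu_0)$. Part (i) now follows from Lemma 4. If $V^{jo}(\mu_0)=V^{en}(\mu_0)<V^{co}(\mu_0)$, some optimal plan has one belief per action, contradicting (i). Together with $V^{jo}\le V^{en}\le V^{co}$, this proves (ii). ∎

### 5.3 Speed of Convergence

*Proof of Proposition 2(i).* Apply Lemma 2 with $\rho=0$ and optimal plans $\tau_\nu$. Since $E[\widehat\nu]=\mu_0$ and $E|\widehat\nu-\mu_0|^2=O(1/k)$, (1) gives a total payoff of at least $kV^{en}(\mu_0)-O(1)$. Spelling out the tag takes $O(\log n)$ cases. This proves the first claim.

For the second, let $d=3$ and $|S|=2$. The receiver either abstains or names a state. She loses $1$ for naming a wrong state and gets $0$ otherwise. The sender gets $1$ if she names a state and $0$ otherwise. Thus, $\widehat v$ is the indicator of degenerate beliefs. Choose a full-support prior with $H(\mu_0)=\log2$. It is not uniform, and $V^{en}(\mu_0)=1$.

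Fix a strategy, and let $P(\sigma)$ be the probability of profile $\sigma$. This probability is at most the product of $\mu_0(\omega_i)$ over the cases whose states $\sigma$ reveals. With probability at least $1-e^{-\sqrt n}$, we have $-\log P(\sigma)\le n\log2+\sqrt n$. By the central limit theorem, $-\sum_i\log\mu_0(\omega_i)\ge n\log2+2\sqrt n$ with probability bounded away from zero. When both events occur, at least $\kappa\sqrt n$ states are unrevealed. Hence $1-V_n\ge\kappa/\sqrt n$ for large $n$, and Proposition 1 gives the matching bound. ∎

*Proof of Proposition 2(ii).* If $\lambda=0$, use Proposition 1. Otherwise, take $q$ and $\gamma$ from Lemma 4. Fix a strategy with payoff $z$. For each profile with $P(\sigma)>0$, define
$$\bar D=\sum_iD(\mu_i\|\mu_0),\qquad \Delta=-\log P(\sigma)-\bar D,\qquad R=\log\frac{P(\sigma)}{\prod_iq(s_i)}.$$
We have $\Delta\ge0$, because $\bar D\le D(P(\cdot\mid\sigma)\|\mu_0^n)\le-\log P(\sigma)$. Also, $\Pr(R<-t)\le e^{-t}$, so $E[R]\ge E[R^+]-1$. By the definition of $\gamma$,
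$$n(V^{en}(\mu_0)-z)\ge E\Big[\sum_i\gamma(\mu_i,s_i)+\lambda(\Delta+R^+)\Big]-\lambda .$$
It suffices to show that the bracket is at least $\frac\lambda2\log n-C$ for every $\sigma$.

*Step 1. We dispose of profiles with few informative interior beliefs.* Let $h=\min_s(-\log q(s))>0$. If $\bar D\le nh/2$, then $\Delta+R^+\ge nh/2$, and we are done. Otherwise, since $D(\cdot\|\mu_0)$ is bounded, at least $\kappa n$ cases have $D(\mu_i\|\mu_0)\ge h/4$. If half of these lie in the neighborhood of the boundary given by Lemma 4, then $\sum_i\gamma$ is of order $n$, and we are again done. We may therefore assume that at least $\kappa n/2$ beliefs lie in a fixed compact set of full-support beliefs that excludes $\mu_0$.

*Step 2. We bound $\Delta$ for the remaining profiles.* Let $\iota(x)=\sum_i\log(\mu_i(\omega_i)/\mu_0(\omega_i))$. Under the product measure $\bigotimes_i\mu_i$, the summands are independent. Those identified in Step 1 are uniformly bounded, with variances bounded away from zero. Conditioning on the others, the Berry–Esseen theorem shows that $\iota$ lies in any unit interval with probability at most $C/\sqrt n$. Since $e^\iota$ is the density of $\bigotimes_i\mu_i$ with respect to $\mu_0^n$,
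$$P(t\le\iota<t+1\mid\sigma)\le\frac{\mu_0^n(t\le\iota<t+1)}{P(\sigma)}\le\frac{Ce^{-t}}{\sqrt n\,P(\sigma)}.$$
Summing gives $P(\iota\ge t\mid\sigma)\le e^{t_0-t}$, where $t_0=-\log P(\sigma)-\frac12\log n+C$. Therefore $\bar D=E[\iota\mid\sigma]\le t_0+1$, and $\Delta\ge\frac12\log n-C$. ∎

Part (iii) requires two further lemmas.

**Lemma 5.** *Suppose the game is regular and $A$ is finite. For almost every $\mu_0$ with $\lambda(\mu_0)>0$, there is an optimal plan with atoms $(\mu_1,s)$ and $(\mu_2,s)$ such that $D(\mu_1\|\mu_0)\ne D(\mu_2\|\mu_0)$.*

*Proof.* Fix $s,a_1,a_2$. Let $\mathcal E$ be the set of priors with $\lambda>0$ at which some optimal plan has distinct atoms $(\mu_1,s)$ and $(\mu_2,s)$, with responses $a_1$ and $a_2$ and equal divergences from the prior. By the last claim of Lemma 4, it suffices to show that $\mathcal E$ is null.

Suppose it is not. By Lebesgue's density theorem, almost every point of an arbitrary set has outer density one in it. Apply this to $\mathcal E\cap\{\lambda\in \mathcal I\}$ for all rational intervals $\mathcal I$. We obtain a $\mu_0\in\mathcal E$ satisfying (1), with plan $\tau$ and $e=\mu_1-\mu_2$, and a sequence of priors
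$$\mu_0'=\mu_0+te+o(t)\in\mathcal E,\qquad t\downarrow0,\qquad\lambda'\to\lambda.$$
Primes denote the objects associated with $\mu_0'$. Put $\chi=\sum_\omega e(\omega)^2/\mu_0(\omega)>0$. Equality of the divergences at $\mu_0$ gives
$$D(\mu_1\|\mu_0')-D(\mu_2\|\mu_0')=-t\chi+o(t).\tag{6}$$

By (1) and (5), $(p'-p)\cdot\nu\ge-Ct^2$ whenever $|\nu-\mu_0'|\le t$, while $(p'-p)\cdot\mu_0'\le Ct^2$. Hence $p'-p=O(t)$. Let $\Phi=E_\tau[\gamma']$. Applying (5) at each of the two priors and adding,
$$\Phi\le-(p'-p)\cdot(\mu_0'-\mu_0)+\lambda'D(\mu_0\|\mu_0')+\lambda D(\mu_0'\|\mu_0)=-t\big[(p'-p)\cdot e-\lambda t\chi\big]+o(t^2).$$
By (6) and $\gamma(\mu_1,s)=\gamma(\mu_2,s)=0$, the bracket equals $\gamma'(\mu_1,s)-\gamma'(\mu_2,s)+o(t)$. Since $0\le\gamma'(\mu_j,s)\le C\Phi$, we get $\Phi\le Ct\Phi+o(t^2)$. Thus $\gamma'(\mu_j,s)=o(t^2)$ for $j=1,2$.

On the polytope where $a_j$ is optimal after $s$, replace $\widehat v(\mu,s)$ by $E_\mu[v(s,a_j,\omega)]$ in the formula for $\gamma'$. The resulting function is nonnegative and strongly convex, uniformly along the sequence. It vanishes at $\mu_j'$ and is $o(t^2)$ at $\mu_j$. Hence $\mu_j'=\mu_j+o(t)$. Since $\mu_1$ and $\mu_2$ are interior, (6) also holds with $\mu_j'$ in place of $\mu_j$. But its left side is then zero, a contradiction. ∎

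**Lemma 6.** *Suppose the game is regular, $\lambda(\mu_0)>0$, and both (1) and the conclusion of Lemma 5 hold at $\mu_0$. For large $k$, there is a strategy for $k$ cases with total expected payoff at least $kV^{en}(\mu_0)-O(1)$. It uses at most $k^{1/2+o(1)}$ "short" tags and at most $k^{C_0}$ "long" tags, and the tag is long with probability $o(1)$.*

*Proof.* Let the plan have atoms $(\mu_m,s_m)$ with weights $\tau_m$, for $m=1,\dots,L$. Define
$$y_m=D(\mu_m\|\mu_0)+\log q(s_m),\qquad \zeta(m,\omega)=\log\frac{\mu_m(\omega)}{\mu_0(\omega)}.$$
By Lemma 4, every $\mu_m$ has full support and $\sum_m\tau_my_m=0$. By assumption, $s_1=s_2$ and $y_1\ne y_2$. Choose a full-support $\nu_m$ in the set $O$ associated with $(\mu_m,s_m)$, and let $\widetilde\mu_m=\mu_m+(\nu_m-\mu_m)/k$.

Put $b=(\log k)^{1/4}$. We write $\lesssim$ for an inequality that holds up to a uniform factor $k^{o(1)}$. By Stirling's formula, a multinomial distribution with $\Theta(k)$ trials and $j$ fixed positive probabilities assigns probability $k^{-(j-1)/2+o(1)}$ to each count vector within $O(b\sqrt k)$ of its mean.

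Steps 1–3 construct a new joint law $Q$ of labels and states. Steps 4–6 turn it into a strategy.

*Step 1. Label counts.* Draw $N$ uniformly from the integer vectors with
$$\sum_mN_m=k,\qquad|N-k\tau|\le\sqrt k/b^2,\qquad|y\cdot N|\le|y_1-y_2|.$$
There are at least $k^{(L-2)/2-o(1)}$ such vectors: choose each of $N_3,\dots,N_L$ within $\kappa\sqrt k/b^2$ of $k\tau_m$, and solve for $N_1$ and $N_2$. At most $O(k^{(L-|S|-1)/2})$ have given action counts, because the last constraint leaves $O(1)$ ways to divide $N_1+N_2$ once the other coordinates are fixed. Each vector of action counts therefore has probability $\lesssim k^{-(|S|-1)/2}$.

*Step 2. State counts.* Let $P_0$ be the law of the state counts $B$ under $\mu_0^k$, conditioned on $|B-k\mu_0|\le b\sqrt k$. Before conditioning, $E|B-k\mu_0|^4=O(k^2)$. It follows that the discarded event has probability $o(1)$, the mean of $P_0$ is $\bar B=k\mu_0+O(\sqrt k/b^3)$, and its covariance $\Sigma$ is at least $\kappa k$ on zero-sum vectors.

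Given $N$, let $B_N=\sum_mN_m\widetilde\mu_m$ and draw $B$ with probability
$$P_0(B)\big[1+(B-\bar B)\cdot\Sigma^{-1}(B_N-\bar B)\big].$$
The bracket is $1+O(1/b)$. So this is a probability distribution, and $E[B\mid N]=B_N$.

*Step 3. Joint counts.* The integer $L\times d$ matrices with zero row and column sums form a lattice of rank $f=(L-1)(d-1)$. Since $\mu_1\ne\mu_2$, any basis of it contains an element $Z_0$ with $\zeta\cdot Z_0\ne0$. Independently of $(N,B)$, draw $Z$ uniformly from the lattice points with $|Z|\le\sqrt k$ and $|\zeta\cdot Z|\le|\zeta\cdot Z_0|$. This set is symmetric. Solving for the coefficient of $Z_0$ shows that it has at least $\kappa k^{(f-1)/2}$ elements.

For a zero-sum vector $X$, let $M(X)$ be the matrix with first row $X$ and other rows zero, less the multiple of $Z_0$ that makes $\zeta\cdot M(X)=0$. The map $M$ is linear. Round
$$(N_m\widetilde\mu_m(\omega))_{m,\omega}+M(B-B_N)+Z$$
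to an integer matrix $T$. It has row sums $N$, column sums $B$, and entries $k\tau_m\mu_m(\omega)+O(b\sqrt k)>0$. Draw $(c,x)$ uniformly with joint counts $T$, and call the law $Q$.

Since $E[T\mid N]=(N_m\widetilde\mu_m(\omega))$, we have $Q(\omega_i=\cdot\mid c)=\widetilde\mu_{c_i}$. Given $N$, a value of $T$ determines $B$ and leaves $O(1)$ possibilities for $Z$. Its conditional probability is therefore
$$\lesssim k^{-(d-1)/2}k^{-(f-1)/2}=k^{1/2}k^{-L(d-1)/2}.$$
Comparing this bound and those of Steps 1 and 2 with the multinomial probabilities, we find that on the support of $Q$,
$$Q(\sigma)\lesssim\prod_iq(s_i),\qquad Q(x)=(1+o(1))\mu_0^k(x),\qquad Q(x\mid c)\lesssim\sqrt k\prod_i\mu_{c_i}(\omega_i).\tag{7}$$
Moreover, $\prod_i\mu_{c_i}(\omega_i)/\mu_0^k(x)=e^{\zeta\cdot T}$, and
$$\zeta\cdot T=\sum_mN_mD(\mu_m\|\mu_0)+O(1)=-\sum_mN_m\log q(s_m)+O(1).$$
Consequently,
$$Q(s(c))\,Q(x\mid c)/Q(x)\lesssim\sqrt k.\tag{8}$$

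*Step 4. Two rare events.* Let $P(m,\omega)=\tau_m\mu_m(\omega)$. By Stirling's formula and (7), each of $Q(c)$, $Q(x\mid c)$, and $Q(c\mid x)$ is at most $k^C$ times its counterpart under $P^k$. Since $P(s\mid\omega)<1$ for all $s$ and $\omega$,
$$Q(\sigma\mid x)\le e^{-\kappa k}.\tag{9}$$

Next, draw $c$ from $Q$, then $x$ and $x'$ independently from $Q(\cdot\mid c)$, and then $c'$ from $Q(\cdot\mid x)$. We claim that
$$\Pr\big[Q(c',x')>0\big]\le e^{-\kappa k}.\tag{10}$$
The event requires the composition of $(c',x')$ to be within $o(1)$ of $P$. At the cost of a factor $k^C$, we may make all four draws using $P^k$. The coordinates of $(c',x')$ are then i.i.d., and the law of $\omega'$ given $m'$ is $\mu_{m'}\Gamma$, where $\Gamma(\omega,\omega')=\sum_mP(m\mid\omega)\mu_m(\omega')$. The stochastic matrix $\Gamma$ is strictly positive, so $\mu_1$ and $\mu_2$ cannot both be invariant. The law of $(m',\omega')$ thus differs from $P$, and Hoeffding's inequality gives (10).

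*Step 5. Selecting a profile when $x$ is drawn from $Q$.* Let $\Lambda=\log k$. By (8), there is an integer $J=k^{1/2+o(1)}$ such that
$$\theta(c,x)\equiv\frac{\Lambda\,Q(s(c))\,Q(x\mid c)}{J\,Q(x)}\le1 .$$
A *slot* is a pair $\alpha=(\sigma,j)$ with $Q(\sigma)>0$ and $j\le J$. Its weight is $w_\alpha=Q(\sigma)/J$. Independently for each slot, draw $c^\alpha$ from $Q(\cdot\mid s(c)=\sigma)$.

Given $x$, the sender marks each slot independently with probability $\theta(c^\alpha,x)$. He selects a marked slot uniformly, plays its profile, and announces its $j$ as a short tag. One more short tag indicates that no slot was marked. Given the draws, the joint probability of $x$ and slot $\alpha$ is
$$\Lambda w_\alpha Q(x\mid c^\alpha)\,g_\alpha(x),\qquad g_\alpha(x)=\int_0^1\prod_{\beta\ne\alpha}\big(1-t\,\theta(c^\beta,x)\big)\,dt.\tag{11}$$
Here $g_\alpha(x)$ is the expected reciprocal of one plus the number of other marked slots. It is independent of $c^\alpha$.

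For $\beta=(\sigma,j)$, we have $E[\theta(c^\beta,x)]=\Lambda Q(\sigma\mid x)/J$. These means sum to $\Lambda$, and each is exponentially small by (9). Hence
$$E[g_\alpha(x)]=\bar g+O(e^{-\kappa k}),\qquad\bar g=\int_0^1e^{-t\Lambda}dt=\frac{1-1/k}{\Lambda}.$$
For numbers in $[0,1]$, $\prod u'_\beta-\prod u_\beta\le\sum(u'_\beta-u_\beta)^+$. Applying this inside the integrals and using independence across slots,
$$\operatorname{Cov}(g_\alpha(x),g_\alpha(x'))\le\sum_\beta E[\theta(c^\beta,x)\theta(c^\beta,x')]\le\Lambda\sum_{c'}Q(c'\mid x)\,\mathbf 1\{Q(c',x')>0\}.$$
By (10), every function $\varphi:\Omega^k\to[0,1]$ therefore satisfies
$$\sum_\alpha w_\alpha E\Big[\Big(\sum_xQ(x\mid c^\alpha)\varphi(x)\big(g_\alpha(x)-\bar g\big)\Big)^2\Big]\le e^{-\kappa k}.$$

Call a slot *good* if the inner sum is at most $k^{-2}$ in absolute value for $\varphi=1$ and for all $kd$ indicators $\mathbf 1\{\omega_i=\omega\}$. By Markov's inequality, we can fix draws for which the good slots have total weight at least $1-1/k$. By (11), a good slot is selected with probability $1-O(1/k)$. At a good slot, the belief about a case with label $m$ is $\widetilde\mu_m+O(\Lambda/k^2)$. This equals $(1-1/k)\mu_m+\nu/k$ with $\nu=\nu_m+o(1)$. By regularity, that case pays at least $\widehat v(\mu_m,s_m)-C/k$.

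*Step 6. The strategy and its payoff.* By (7), $Q(x)\le(1+\eta)\mu_0^k(x)$ for some $\eta=o(1)$. Given $x$, the sender follows Step 5 with probability $Q(x)/((1+\eta)\mu_0^k(x))$, which depends only on the composition $\widehat\nu$. Conditional on doing so, $x$ has law $Q$. With the remaining probability $\eta/(1+\eta)$, he follows Lemma 2 with optimal plans, using long tags. That lemma still applies, because $x$ remains uniform given its composition.

Lemma 4 gives $\widehat v(\mu_m,s_m)=p\cdot\mu_m+\lambda y_m$, and $y\cdot N=O(1)$. The total payoff at a good slot $\alpha$ is thus at least
$$p\cdot\sum_mN_m\mu_m-O(1)=k\,E[p\cdot\widehat\nu\mid\alpha]-O(1).$$
By (1) and (5), the expected total payoff given a long tag and composition $\widehat\nu$ is at least $k\,p\cdot\widehat\nu-Ck|\widehat\nu-\mu_0|^2-C$. All other outcomes have probability $O(1/k)$. Taking expectations gives $k\,p\cdot\mu_0-O(1)$, as required. ∎

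*Proof of Proposition 2(iii).* At almost every prior, we have a strategy for $k$ cases with total payoff at least $kV^{en}(\mu_0)-O(1)$, at most $k^{\beta+o(1)}$ short tags, and at most $k^{C_0}$ long tags used with probability $o(1)$. If $\lambda>0$, Lemmas 5 and 6 give this with $\beta=1/2$. If $\lambda=0$, the proof of part (i) gives it with $\beta=C_0$, treating all tags as short.

Fix $\delta>0$ and a small $\rho>0$. Let $\ell=\lceil(\beta+\delta)\log n/\rho\rceil$, and use this strategy on $k=n-\ell-1$ cases. One further action announces whether the tag is short or long. A long tag is spelled out by the last $\ell$ actions, which is possible for small $\rho$. A short tag selects one of the strategies of Lemma 3 for these $\ell$ cases, built from a plan that attains $W(\mu_0,\rho)$. There are enough of them, since $e^{\ell\rho-C\log\ell}\ge n^{\beta+\delta/2}$ for large $n$.

Because these strategies use disjoint sets of profiles, receivers recover the tag. Because the two groups of states are independent, beliefs within each group are as designed. Thus
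$$n\big(V^{en}(\mu_0)-V_n(\mu_0)\big)\le(\beta+\delta)\,\frac{W(\mu_0,0)-W(\mu_0,\rho)}{\rho}\,\log n+o(\log n).$$
As $\rho$ and $\delta$ tend to zero, the coefficient tends to $\beta\lambda$, which equals $\lambda/2$ in both cases. Part (ii) gives the matching bound. ∎

### 5.4 Sequential Decisions

*Proof of Proposition 4.* *Part (i).* Conditional on $(s_1,\dots,s_{i-1})$, the state $\omega_i$ has law $\mu_0$, and the law of $s_i$ given $\omega_i$ is a one-case strategy. So each case pays at most $V^{jo}(\mu_0)$. Independent repetition attains this bound.

*Part (ii).* The inclusion follows from (4), because $I(\omega_i;s_1,\dots,s_i)\le I(\omega_i;\sigma)$. For attainability, mixing with $\tau^0_{\mu_0}$ lets us assume $r(\tau)>0$. Under the joint law $\tau_m\mu_m(\omega)$, choose rates
$$R_1>I(\omega;s),\qquad R_2>I(\omega;m\mid s),\qquad R_1+R_2<H(q_\tau).$$

*Step 1. One block.* Fix a composition $\nu$ of $k$ states with $|\nu-\mu_0|\le k^{-1/3}$. Set $N_m=\lfloor(1-k^{-1/4})k\tau_m\rfloor$. An extra label, with $o(k)$ positions, absorbs $k\nu-\sum_mN_m\mu_m$, which is nonnegative for large $k$. Let $Q$ be the block law.

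Identify $c$ with a pair $(\sigma,\xi)$, where $\sigma=s(c)$ and $\xi$ lists, for each action, the labels of its successive occurrences. Under $Q$, $\sigma$ and $\xi$ are independent and uniform. By counting, $\sigma$ takes $e^{kH(q_\tau)+o(k)}$ values, and
$$\frac{Q(x\mid\sigma)}{Q(x)}\le e^{kI(\omega;s)+o(k)},\qquad\frac{Q(x\mid\sigma,\xi)}{Q(x\mid\sigma)}=\frac{Q(\xi\mid x,\sigma)}{Q(\xi)}\le e^{kI(\omega;m\mid s)+o(k)}.$$
Let $J=\lceil e^{kR_2}\rceil$ and $K=\lceil e^{kR_1}\rceil$. Independently draw lists $\xi^j$ for $j\le J$, and profiles $\sigma^{j'h}$ for $j'\le J$ and $h\le K$. As in Lemma 2, we can fix draws in which no profile occurs more than $O(k)$ times and, for all $x$, $\sigma$, and $j'$,
$$\frac1J\sum_jQ(x\mid\sigma,\xi^j)\le\Big(1+\frac1k\Big)Q(x\mid\sigma),\qquad\frac1K\sum_hQ(x\mid\sigma^{j'h})\le\Big(1+\frac1k\Big)Q(x).$$
Given $x$ and an index $j'$, the sender can therefore select $(j,h)$ with probability
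$$\frac{Q(x\mid\sigma^{j'h},\xi^j)}{(1+1/k)^2JK\,Q(x)}$$
and assign the profile $\sigma^{j'h}$ to the block. He declares failure with the remaining probability, or if the composition is not within $k^{-1/3}$ of $\mu_0$. Failure has probability $o(1)$.

*Step 2. Chaining the blocks.* Fix $G$ and let $k=\lfloor n/(G+2)\rfloor$. Divide the last $Gk$ cases into $G$ blocks. Before acting, the sender runs Step 1 from the last block to the first. For each block, he takes $j'$ to be the index $j$ selected for the following block, with $j'=1$ for the last.

The initial $n-Gk\ge2k$ actions announce whether any block failed. If none did, they also announce the compositions, the rank of each selected profile among identical draws, and the first block's index $j$. There is room, since $k^{CG}J\le|S|^{2k}$ for large $k$.

Absent failure, each block's actions reveal the list used in the next block. Receiver $i$ can therefore read her label $c_i$ from $(s_1,\dots,s_i)$. Conditional on the entire action profile, the states in her block have law $Q(\cdot\mid c)$. By (2) and iterated expectations, her belief is exactly $\mu_{c_i}$. The sender's payoff is thus within $2/(G+2)+o(1)$ of $U(\tau)$. Since $G$ is arbitrary, the result follows. ∎
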